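# Maximal Rényi Cohesion and the Arithmetic of the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohesion measures quantify dependence of intermediate order $k$ among $n$ random variables, and their upper bound is attained by maximum distance separable (MDS) codes. We ask how closely the bound can be approached when the alphabet size $q$ is fixed and $k/n$ tends to a limit in $(0,1)$. Write $q=\prod q_i$ as a product of powers of distinct primes, with smallest factor $q_{\min}$. For every Rényi order $1<\alpha<2$, we prove that the least normalized gap over all distributions lies asymptotically between constant multiples of $q_{\min}^{\alpha-2}$ and $\sum q_i^{\alpha-2}$. The obstruction that Euler and MacNeish wrongly conjectured for Latin squares is therefore present in long codes. For Shannon entropy we prove the corresponding bounds among distributions whose $k$-marginals have Rényi entropy within $o(n)$ of the maximum at some order above one. The main tool is a Chinese remainder theorem for codes that satisfy a moment bound but have no assumed algebraic structure.

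## I. INTRODUCTION

A measure of multivariate information is easiest to interpret when we know which distributions make it large. For the Cohesion measures, which Fujishige [2] placed between total correlation and its dual, Reing, Ver Steeg and Galstyan [1] showed that MDS codes are maximizers whenever the alphabet is large enough. Data usually come with a fixed alphabet, however, and over a fixed alphabet long MDS codes of intermediate rate do not exist. That paper closes by asking what happens in this regime, and suggests that linear dependence over finite fields remains responsible for high Cohesion.

The suggestion is most severely tested when there is no field of size $q$. One can still combine linear codes over the prime-power factors of $q$, but the smallest factor limits the result. Euler (for $q\equiv2 \bmod 4$) and MacNeish [3] conjectured that this limit is unavoidable for orthogonal Latin squares, which are the MDS codes with $k=2$. Both conjectures are false [4], and such codes of any fixed length exist over every sufficiently large alphabet [5].

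We show that the limit returns for long codes. This holds for all distributions when Cohesion is measured at a Rényi order between one and two, and under an additional first-order assumption when it is measured with Shannon entropy. Section II defines the measures and summarizes the results. Section III introduces the lattice and coding notions that we need, and Section IV proves the main theorems. Sections V and VI cover related work and open questions. The longest proof is in the Appendix.

## II. COHESION MEASURES

### A. Cohesion of Order $\alpha$

Let $X$ have law $P$ on $[q]^n$, let $A$ be a uniformly random $k$-subset of the coordinates, and let $P_A$ be the law of $X_A$. Logarithms are natural. For $\alpha>1$ put
$$H_\alpha=\frac{\log\sum_xP(x)^\alpha}{1-\alpha},\qquad \bar H_\alpha=\frac{\log\mathbb E_A\sum_aP_A(a)^\alpha}{1-\alpha}.$$
Their limits at $\alpha=1$ are $H(X)$ and $\mathbb E_AH(X_A)$. We define ***Cohesion of order $\alpha$*** as
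$$\mathcal C^{(k)}_\alpha(X)=\binom nk\bar H_\alpha-\binom{n-1}{k-1}H_\alpha .$$
At $\alpha=1$ this is the Cohesion-$k$ of [1]. It equals $k\binom{n-1}k\log q-\binom nk\Delta_\alpha(X)$, where the ***gap*** is
$$\Delta_\alpha(X)=\Big(1-\frac kn\Big)\big(k\log q-\bar H_\alpha\big)+\frac kn\big(H_\alpha-\bar H_\alpha\big).$$
Both terms are nonnegative. They vanish together exactly when $X$ is uniform on an MDS code with $q^k$ words.

### B. Summary of Main Results

Call a sequence of distributions ***tame*** if $\bar H_{1+\eta}=k\log q-o(n)$ for some fixed $\eta>0$. Define
$$\Phi_\alpha(z)=\frac{z^\alpha-z}{\alpha-1},\qquad \Phi_1(z)=z\log z,\qquad \varphi_\alpha(z)=\frac{\Phi_\alpha(z)}{z(z-1)}.$$
For $1\le\alpha<2$, the function $\varphi_\alpha$ is decreasing and at most $1$ on $(1,\infty)$. It has order $z^{\alpha-2}$ when $\alpha>1$, and $\varphi_1(z)=\log z/(z-1)$.

Fix $q$ and let $k/n\to\rho\in(0,1)$. Theorem 3 shows that the least gap is asymptotically between
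$$c\,\varphi_\alpha(q_{\min})\qquad\text{and}\qquad\min\Big\{\log2,\ \sum_i\varphi_\alpha(q_i)\Big\},$$
where $c>0$ depends only on $\alpha$ and $\rho$. The minimum is over all distributions when $1<\alpha<2$, and over tame sequences when $\alpha=1$.

In these settings the limiting gap tends to zero along the prime powers, but it is bounded away from zero uniformly over all $q\equiv2\bmod4$. Its order is determined whenever $q$ has a bounded number of prime factors.

The explanation is Theorem 2. Observe enough coordinates of a code that only a bounded list of words remains, and ask which of them survive one more observation. Under a moment bound on list sizes, the surviving set is asymptotically distributed as an intersection of independent sets: one for each prime, and one of Poisson type.

### C. An Example on Six Symbols

Take about $(6/5)^k$ random linear codes of dimension $k$ over $\mathbb F_5$. For each code and each coordinate, insert $\mathbb F_5$ into $[6]$ by an independent random injection. Prescribing a symbol at a coordinate discards an entire component with probability $1/6$, and otherwise cuts it by an affine equation over $\mathbb F_5$.

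The survival probability of a word thus factors as $\frac16=\frac56\cdot\frac15$. The first factor is of Poisson type, and the second belongs to a prime that does not divide $q$. This is why Theorem 2 factors probabilities and not the alphabet itself.

## III. PRELIMINARIES

### A. Polymatroids and Modular Lattices

A ***polymatroid*** is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(U|V)=h(U\cup V)-h(V)$. A ***valuation*** on a lattice is a function satisfying
$$h(a\vee b)+h(a\wedge b)=h(a)+h(b).$$

A lattice with a strictly increasing valuation is modular, so the intervals $[a\wedge b,a]$ and $[b,a\vee b]$ are isomorphic. If $b$ covers $a$, we call $e^{h(b)-h(a)}$ the ***index*** of the pair. The isomorphisms preserve indices. By the Jordan–Hölder theorem, all maximal chains of an interval of finite length have the same multiset of indices.

An interval of finite length is a ***projective geometry*** if its top is a join of atoms and the join of any two atoms, called a line, contains a third atom. A single covering pair is included.

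**Theorem 1 (Birkhoff, Veblen–Young; see [6]).** *In a modular lattice, an interval of finite length whose top is a join of atoms is a finite direct product of projective geometries. A projective geometry of length $N\ge4$ with finite lines is the subspace lattice of $\mathbb F_Q^N$ for a prime power $Q$.*

### B. Tests, Lists and Profiles

A ***test*** on a finite set $\Omega$ is a pair $T=(f,\beta)$ with $f:\Omega\to[q]$ and $\beta\in[q]$. We write $x\in T$, and say that $x$ passes $T$, if $f(x)=\beta$. For a code, $f$ is a coordinate.

Let $\mu$ be a law on tests under which $\beta$ is uniform and independent of $f$. Put $\mu_x=\mu(\cdot\,|\,x\in T)$, and for a tuple $Y$ of points put $p(Y)=\mu(Y\subset T)$. The ***list*** $L$ of $\mathbf T=(T_1,\dots,T_t)$ is the set of points passing every $T_i$.

Fix $\eta>0$. A ***system*** is a sequence of triples $(\Omega,\mu,t)$ with $t\to\infty$ such that
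$$M=1+\mathbb E_{\mu^t}|L|^{1+\eta}\quad\text{satisfies}\quad\mathbb E\log M=o(t).\tag1$$
The pair $(\Omega,\mu)$ may depend on a random ***background***. All entropies, relative entropies $D$ and conditional laws are conditioned on it.

A random tuple $Y=(y_i)_{i\in S}$ of fixed length is ***viable*** if it can be coupled with tests $\mathbf T$ so that $Y\subset L$ and $D(\mathbf T\|\mu^t)=o(t)$. If $p(Y_U)$ converges in probability to a constant $p(U)$ for every $U\subseteq S$, we call the limit a ***profile***. A profile describes a random subset $T$ of $S$ through $\Pr(U\subseteq T)=p(U)$.

Conditioning on an event of probability $\gamma$ replaces $D$ by at most $(D+\log2)/\gamma$, and $\mathbb E\log M$ by at most $\mathbb E\log M/\gamma$. Conditioning on slowly shrinking neighborhoods therefore gives the following fact. For a viable tuple, every point in the support of a limit law of $(p(Y_U))_U$ is a profile.

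## IV. MAXIMIZING DISTRIBUTIONS

We first show that profiles are integral. We then extend them to modular lattices, factor the lattices, and return to Cohesion.

A *fresh* test has law $\mu$ and is independent of all other variables given the background. We write $g_W(T)=\Pr(x\in T\,|\,W)$, with $T$ treated as an argument. Approximations between such functions, written with $\approx$ or $o(1)$, hold in probability at a fresh test.

**Lemma 1.** *Let $(x,B)$ be viable, where $x$ is a point and $B$ is a nonempty tuple. Suppose that $p(B)\to p_0$ and $p(x,B)\to p_1$ in probability. Then $p_1>0$, and $b=p_0/p_1$ is an integer between $1$ and $q$. Moreover $g_B\le1/b+o(1)$, and $g_B\approx1/b$ on the tests that $B$ passes.*

The proof is in the Appendix.

**Lemma 2.** *Let $p$ be a profile on $S$. Then $h=-\log p$ is a polymatroid, and $e^{h(x|U)}\in\{1,\dots,q\}$ for all $x$ and $U$. For each nonempty $A\subseteq S$ there is a profile on two copies $S,S'$ glued along $A$, restricting to $p$ on each, such that*
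$$h(Y'|S)=h(Y'|Y)=h(Y|A)\qquad\text{for all }Y\subseteq S.\tag2$$

*Proof.* Integrality is Lemma 1, together with $h(x)=\log q$. For $\emptyset\ne U\subseteq V$ we have $g_U=\mathbb E[g_V|U]$, so Lemma 1 also gives $h(x|V)\le h(x|U)$. Hence $h$ is a polymatroid.

Take a viable tuple with profile $p$. Choose $s=o(t)$ much larger than $1+D+\mathbb E\log M$, move the last $t-s$ tests into the background, and replace $\Omega$ by their list. The tuple is viable in the resulting system with $s$ tests. Apply Lemma 1 there, one point at a time. Given its $A$-part, the tuple passes a test containing that part with probability $p(S)/p(A)+o(1)$.

Draw a conditionally independent copy of the tuple, given its $A$-part and this background. The doubled tuple passes the last $t-s$ tests. It is viable, because dropping a test multiplies $M$ by at most $q^{1+\eta}$. The mean of $p(S\cup S')$ tends to $p(S)^2/p(A)$, while submodularity makes this a lower bound for every limiting profile. So some profile has $h(S'|S)=h(S|A)$.

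Iterating gives infinitely many copies $S_1,S_2,\dots$ that are independent over $A$ in this sense. For each $Y$ and $r$, the numbers $p(Y_{j_1}\cup\dots\cup Y_{j_r})$ take finitely many values. By Ramsey's theorem and diagonalization, we may assume that they equal a constant $m_r$ for all sufficiently late $j_1<\dots<j_r$. Then $m_r=\mathbb E\xi^r$, where $\xi$ is the limit in law of the fraction of indices $j$ with $Y_j\subseteq T$.

The ratios $m_r/m_{r+1}$ are positive integers and are nonincreasing, so they are eventually constant. Equality in the Cauchy–Schwarz inequality now shows that $\xi$ has only one nonzero value. Hence the ratio is the same for all $r\ge1$. It equals $e^{h(Y|A)}$, since $-\log m_r=r\,h(Y|A)+O(1)$. Two sufficiently late copies therefore satisfy (2). ∎

**Lemma 3.** *For every profile on $S$, there is a modular lattice with least element $0$, a map of $S$ into it, and a strictly increasing valuation with $h(\bigvee U)=h(U)$ for $U\subseteq S$, having the following properties.*

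1. *Every interval $[0,z]$ has finite length.*
2. *For all elements $o,a_1,\dots,a_N$, we have $\sum_{J\subseteq[N]}(-1)^{|J|}\exp\big(-h(o\vee\bigvee_{j\in J}a_j)\big)\ge0$.*
3. *For $0\ne a\le z$, every finite subset of $[0,z]$ containing $a$ and $z$ has a copy $y\mapsto y'$. The copy preserves the value of $h$ on all joins, fixes $a$ and the elements below it, and satisfies $z\wedge z'=a$.*

*Proof.* We enlarge the profile repeatedly, keeping its ground set $S$ partitioned into blocks $Y_i$. A *real* block is a singleton and has $c_i=0$. A *virtual* block has $c_i=h(Y_i\,|\,S\setminus Y_i)$. Initially all blocks are real. On sets of blocks,
$$h^*(U)=h(Y_U)-\sum_{i\in U}c_i$$
is a polymatroid. We use two operations.

*Doubling.* Apply Lemma 2 over $Y_A$ and copy the blocks outside $A$. The constants of virtual blocks do not change. For $i\notin A$ this follows from independence over $Y_A$, and for $i\in A$ it follows from (2) with $Y=S\setminus Y_i$.

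*Adding a meet of $A$ and $B$.* Double over $Y_A$, but retain from the new copy only $Y'_{B\setminus A}$, as one virtual block $*$. By (2), $h^*(*|A)=h^*(*|B)=0$ and
$$h^*\big((A\cap B)\cup\{*\}\big)=h^*(A)+h^*(B)-h^*(A\cup B).$$

Schedule countably many operations so that every possible one is performed infinitely often. Order the finite sets of blocks by $U\le V$ when $h^*(U|V)=0$, and identify equivalent sets. Unions are joins. By the last display and submodularity, meets exist and $h^*$ is a strictly increasing valuation. Doubling gives property 3.

Every element lies below a finite set $X$ of real blocks. The quantity $h^*(X|U)=h(X|Y_U)$ takes finitely many values, which gives property 1.

For property 2, fix a stage of the construction. The meet of a virtual block $i$ with all the other blocks is a new block that is equivalent to $i$ and has the same constant. Create $N$ such duplicates, and let $\xi_i$ be the average of $e^{c_i}\mathbf 1[Y\subseteq T]$ over them. For real blocks put $\xi_i=\mathbf 1[Y_i\subseteq T]$.

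As $N\to\infty$, any monomial whose set of variables is $V$ has mean tending to $e^{-h^*(V)}$. Taking the mean of the square of $\prod_{i\in U}\xi_i\prod_{i\notin U}(1-\xi_i)$ gives
$$\sum_{V\supseteq U}(-1)^{|V\setminus U|}e^{-h^*(V)}\ge0 .$$
Thus $e^{-h^*}$ describes a random set of blocks, and property 2 is inclusion–exclusion. ∎

The copies make projective geometries grow to any dimension, and property 2 then forces their indices to be prime powers.

**Theorem 2.** *The random set described by any profile on $S$ has the law of*
$$T_0\cap\bigcap_{\ell\text{ prime}}T_\ell ,$$
*where the factors are independent, all but finitely many equal $S$, and the following hold.*

1. *For each prime $\ell$, the function $-\log_\ell\Pr(U\subseteq T_\ell)$ is an integer-valued polymatroid.*
2. *The complement of $T_0$ is the union of a Poisson process of subsets of $S$.*

*Proof.* Work in the lattice of Lemma 3. Let $[o,z]$ be a projective geometry of length at least two. All its covering pairs have the same index $\iota>1$. For $N$ atoms on a line, property 2 reads $1-N/\iota+(N-1)/\iota^2\ge0$. Hence $N\le\iota+1$, and lines are finite.

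Take three atoms $a,b,c$ on a line, and copy $\{o,a,b,c,z\}$ over $a$. Any two of $a,b',c'$ have meet $o$ and the same join. By modularity $[o,b']$ and $[o,c']$ are isomorphic to $[o,a]$, so $b'$ and $c'$ cover $o$. Also $b'\wedge z=o$. By Theorem 1, $[o,z\vee b']$ is a projective geometry whose length is greater by one.

Repeating this and applying Theorem 1, we obtain the subspace lattice of $\mathbb F_Q^N$ for every $N$, where $Q+1$ is the number of atoms on the original line. Property 2 for its atoms, evaluated by the Gaussian binomial theorem, gives
$$\prod_{i=0}^{N-1}\big(1-Q^i/\iota\big)\ge0\qquad\text{for every }N.\tag3$$
Therefore $\iota$ is a power of $Q$.

Now take $z=\bigvee S$. By Theorem 1, every element of $[0,z]$ has finitely many covers in that interval, so the interval is finite. Label a covering pair $\ell$ if its index is a power of the prime $\ell$, and $0$ otherwise. Let $h_\lambda(a)$ be the sum of the logarithms of the indices labeled $\lambda$ along a maximal chain from $0$ to $a$. Each $h_\lambda$ is a nondecreasing valuation, and $h=\sum_\lambda h_\lambda$.

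By the crosscut theorem [7], the Möbius transform of $e^{-\theta h_\lambda}$ at $a$ is the sum in property 2, formed with $\theta h_\lambda$ and the covers of $a$ in $[0,z]$. It equals $e^{-\theta h_\lambda(a)}$ times one factor for each projective geometry in the decomposition of Theorem 1:

- A geometry whose label is not $\lambda$ contributes $0$.
- A single covering pair labeled $\lambda$ contributes $1-\iota^{-\theta}$.
- A longer geometry labeled $\lambda$ occurs only for prime $\lambda$, and contributes (3) when $\theta=1$.

All these factors are nonnegative when $\theta=1$. Hence there is a random element $K_\lambda$ with $\Pr(K_\lambda\ge a)=e^{-h_\lambda(a)}$. Take these elements independent and set $T_\lambda=\{x:x\le K_\lambda\}$. This proves the factorization and part 1.

For $\lambda=0$ the transform is nonnegative for every $\theta>0$. Differentiating the resulting laws on subsets of $S$ at $\theta=0$ gives $h_0(U)=\sum_{W\cap U\ne\emptyset}\nu_W$ with all $\nu_W\ge0$. These are the Poisson rates in part 2. ∎

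**Theorem 3.** *Let $1\le\alpha<2$ and $0<\rho<1$. There is $c=c(\alpha,\rho)>0$ such that the following hold for every fixed $q\ge2$, as $n\to\infty$ with $k/n\to\rho$.*

1. *If $\alpha>1$, every sequence of distributions has $\liminf\Delta_\alpha\ge c\,\varphi_\alpha(q_{\min})$.*
2. *If $\alpha=1$, the same bound holds for every tame sequence.*
3. *Some tame sequence has $\limsup\Delta_\alpha\le\min\{\log2,\sum_i\varphi_\alpha(q_i)\}$.*

*Proof.* We drop the subscripts on $\Phi$ and $\varphi$. Let $a$ be uniform on $[q]^A$, and put $\omega_x=q^kP(x)$ and $Z=\sum_{x_A=a}\omega_x$. Then $\mathbb EZ^\alpha=\exp\big((\alpha-1)(k\log q-\bar H_\alpha)\big)$.

*Upper bound.* For a uniform message encoded by $q^k$ words, $\Delta_\alpha\le k\log q-\bar H_\alpha\le\log\mathbb EZ^2$. Independent random words give $\mathbb EZ^2\le2$ on average, and so give the bound $\log2$.

Next take the product of independent random $k\times n$ generator matrices over the fields $\mathbb F_{q_i}$. If $j$ is the corank of the columns in $A$, then $\mathbb E(q_i^j-1)\le1$. Since $\varphi$ decreases,
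$$\mathbb E\,\frac{q_i^{(\alpha-1)j}-1}{\alpha-1}\le\varphi(q_i),$$
where the left side is $\mathbb E\,j\log q_i$ at $\alpha=1$. Independence and Jensen's inequality bound the average gap by $\sum\varphi(q_i)$. The ensemble mean of $\mathbb EZ^2$ is bounded. Discarding the $O(1/n)$ fraction of codes with $\mathbb EZ^2>n$ ensures tameness.

*Reduction to a code.* For the lower bounds we may pass to a subsequence on which $\Delta_\alpha$ converges to its lower limit and is below a small constant. When $\alpha>1$ this implies tameness. Put
$$\kappa_1=\mathbb E\Phi(Z),\qquad\kappa_2=\mathbb E\Big[\Phi(Z)-\sum_{x_A=a}\Phi(\omega_x)\Big].$$
By the definition of the gap, both are at most $C(\alpha,\rho)\Delta_\alpha$.

When $a=X_A$, the event $Z\notin[3/4,2]$ has probability $O(\kappa_1)$. The event that $Z\ge3/4$ and $\omega_X<2Z/3$ has probability $O(\kappa_2)$. Hence $\Omega=\{x:1/2\le\omega_x\le2\}$ carries at least half the mass, and $1/4\le|\Omega|/q^k\le2$.

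Return to uniform $a$, and let $N$ count the words of $\Omega$ with $x_A=a$. Then $N\le2Z$. Each such word has $Z/\omega_x\ge1+(N-1)/4$, so concavity gives $\kappa_2\ge\mathbb E\Phi(N)/16$. It remains to bound $\mathbb E\Phi(N)$ from below.

*Passage to a profile.* Fix a large integer $s$, and let $S$ be the set of words of $\Omega$ that match $a$ on a random $(k-s)$-subset of $A$. Its size is a sum of $q^s$ variables distributed as $N$, and is thus uniformly integrable. Equip $S$ with a random ordering and with the function $p$ defined by a random unused coordinate. Along a subsequence, $(|S|,p)$ converges in law.

The limit is almost surely a profile. To see this, use tameness to choose $t=o(n)$ with $t\gg1+\log(1+\mathbb EN^{1+\eta})$. Put $k-s-t$ of the observed coordinates and their values into the background, and let $f$ be a uniform coordinate outside them. The other $t$ observations satisfy $D(\mathbf T\|\mu^t)=O(t^2/n)=o(t)$. If $j$ counts the repeated coordinates under $\mu^t$, then
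$$\mathbb EM\le1+\mathbb E\big[q^{(1+\eta)(s+j)}\big]\,\mathbb EN^{1+\eta}=e^{o(t)}.$$
Thus $S$, conditioned on any size of positive limiting probability, is viable. The two choices of random coordinate change $p$ by only $o(1)$.

By Fatou's lemma we may work in the limit. There $N=|S\cap T^1\cap\dots\cap T^s|$, where the sets $T^j$ are independent given the profile, and each factors as in Theorem 2.

Put $\pi_x=\Pr(x\in T_0)$. Let $S_0=\{x:\pi_x<1\}$ and $S_1=S\setminus S_0$. Let $N_i$ count the survivors in $S_i$, and put $\lambda_i=\mathbb EN_i$. At least one of $\lambda_0,\lambda_1$ is $1/8$ or more.

*Case $\lambda_0\ge1/8$.* Since $\Pr(x\in T)=1/q$, the number $q\pi_x$ is an integer. So $\pi_x\le1-1/q$ on $S_0$. Harris's inequality [8] for the Poisson factors, followed by Jensen's inequality for everything else, gives
$$\Pr(N_0=0)\ge\exp\Big(\mathbb E\sum_{x\in S_0}(q\pi_x)^{-s}\log(1-\pi_x^s)\Big)\ge\exp\Big(\frac{-\lambda_0}{1-(1-1/q)^s}\Big).$$
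Therefore $\mathbb E\Phi(N)\ge\mathbb E(N_0-1)_+=\lambda_0-1+\Pr(N_0=0)$. For large $s$ this exceeds a positive absolute constant.

*Case $\lambda_1\ge1/8$.* Let $\ell$ be the prime dividing $q_{\min}$. Unique factorization gives $\Pr(x\in T_\ell)=1/q_{\min}$ on $S_1$. Let $d=q_{\min}^j$ be the least power that is at least $16$, so that $j\le4$.

Apply every factor except $T_\ell^1,\dots,T_\ell^j$, and let $N'$ count the points of $S_1$ that remain. Then $\mathbb EN'=d\lambda_1$. By submodularity, each remaining pair survives the last factors with probability at least $d^{-2}$. Since $N_1\le N'$ and $\varphi$ decreases,
$$\mathbb E\Phi(N)\ge\frac{\mathbb E\Phi(N')}{d^2}\ge\frac{\Phi(d/8)}{d^2}\ge\frac{\varphi(d)}{128}.$$
Either $d=q_{\min}$ or $d\le256$, which completes the proof. ∎

## V. RELATED WORK

Buzzi and Zambotti [9] studied averages of subset entropies over a fixed alphabet. They showed that sparse random supports are optimal to first order, and that long systems of intermediate rate cannot have the exact entropies of an MDS code. The upper bounds in Theorem 3 are standard hashing calculations, and Rényi versions for linear codes appear in [10]. The lower bounds and the factorization are the new content here.

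When every subset entropy is an integer multiple of $\log q$, a code defines a matroid. This is the setting of partition representations [11] and almost affine codes [12]. In that setting, the growth rate theorem of Geelen, Kung and Whittle [13] gives another route from combinatorial density to finite fields. We assume no matroid on the coordinates. Our polymatroid lives on the codewords, and its integrality has to be proved.

Several ingredients are borrowed. Proving modularity of a limiting dimension and then applying the Veblen–Young theorem follows Hrushovski [14] and Bays and Breuillard [15], who obtain modularity from incidence bounds over $\mathbb C$. Recovering common information from a sequence of independent copies imitates canonical bases in stability theory [16]. Conditional copies in entropy arguments go back to Zhang and Yeung [17], and subtracting the constants $c_i$ is polymatroid tightening [18]. The pinning argument in the Appendix is that of Montanari [19] and of Raghavendra and Tan [20].

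## VI. DISCUSSION AND FUTURE WORK

Our results support a local form of the suggestion in [1]. Under the moment condition (1), dependence within a list comes either from projective geometries over finite fields or from a Poisson process, and a substantial Poisson part forces a constant gap.

Two questions remain open. First, we have not removed tameness at $\alpha=1$, and we do not know that exact Shannon maximizers are tame. Second, when $q$ has many prime factors, the two sides of Theorem 3 can differ by more than a constant. We expect the sum, capped at a constant, to give the correct order.

## APPENDIX

### A. Tools

We pass to subsequences freely, and permute the tests at random so that they are exchangeable. Constants $C$ depend only on $q$ and $\eta$, and $h_2$ is binary entropy. Inside a relative entropy, a law on one test also denotes its powers. A variable *drawn* from a conditional law is conditionally independent of everything else. We use the variational inequality
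$$\mathbb E\psi\le D+\log\mathbb E_{\rm ref}\,e^\psi .$$
Bounds of size $o(t)$ on relative entropy or mutual information survive conditioning on an event whose probability is bounded below.

*Erasures.* Let $F\subseteq[t]$ be random, let $y$ pass the tests outside $F$, and put $\mathcal H=(F,\mathbf T_{F^c})$. Since $d\mu_y/d\mu=q$ on these tests,
$$H(y|\mathcal H)=H(y|F)-\mathbb E|F^c|\log q-D(\mathbf T_{F^c}\|\mu_y\,|\,y,F)+D(\mathbf T_{F^c}\|\mu\,|\,F).\tag4$$
Choose $1\ll\tau\ll t$ with $\tau\ge D(\mathbf T\|\mu)+\mathbb E\log M$. As $|\Omega|\le q^tM$, identity (4) gives, for viable $y$,
$$\begin{gathered}H(y)=t\log q+O(\tau),\qquad D(\mathbf T\|\mu_y|y)\le\tau,\\ H(y|\mathcal H)\le\mathbb E|F|\log q+H(F)+\tau.\end{gathered}\tag5$$
Put $M_y=\mathbb E_{\mu_y^t}|L|^\eta\ge1$. Since $\sum_yM_y\le q^tM$, we also have
$$\mathbb E\log M_y\le\mathbb E\log(q^tM)-H(y)=o(t).\tag6$$

*Transfer.* A viable tuple $Y$ has $D(T_1\|\mu|Y)\le(H(Y)+\tau)/t=O(1)$. So an event concerning $(Y,T)$ whose probability vanishes at a fresh test also has vanishing probability at $T_1$. In particular, profiles are positive.

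*A lower bound.* Suppose that $y$ passes $\mathbf T$, and that given $W$ the tests are within relative entropy $o(t)$ of a product law. With $g(T)=\Pr(y\in T|W)$,
$$H(y|W)\ge\sum_iI(y;T_i|W)-o(t)\ge t\,\mathbb E[-\log g(T_1)]-o(t).\tag7$$

*Pinning.* To pin a tuple $Y$, add to the background $N$ fresh maps and their values on $Y$, with $N$ uniform on $\{0,\dots,\lceil\tau\rceil\}$. This reveals $O(\tau)$ information. For any previously defined $W$, the chain rule gives $I(f(Y);f'(Y)\,|\,W,f,f')=o(1)$ for two further fresh maps.

Thus the events that $Y$ passes two fresh tests are asymptotically uncorrelated given $W$. Their covariance operator on $L^2(\mu)$ has vanishing Hilbert–Schmidt norm. Consequently $\mathrm{Cov}(\mathbf 1_G,\mathbf 1[Y\subset T]\,|\,W)\approx0$ for every event $G$.

A ***$b$-box*** $\Gamma$ assigns a $b$-subset $\Gamma(f)\subseteq[q]$ to each $f$. We identify it with the set of tests $(f,\beta)$ having $\beta\in\Gamma(f)$.

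**Lemma 4.** *Let $y$ be viable and let $W$ be any variable.*

1. *If $W$ determines a $b$-box $\Gamma$, with $b$ fixed, then $H(y|W)\le t\big[\log b+C\Pr(f(y)\notin\Gamma(f))\big]+o(t)$.*
2. *If $H(y|W)\ge tH(f(y)|W,f)-o(t)$, then $\Pr(y\in T|W)\approx\mathbf 1_\Gamma/b$ for an integer $b$ and a $b$-box $\Gamma$, both determined by $W$.*

*Proof.* Refine $W$ to $W^+$ by adding the integer parts of $-\log\Pr(y|W)$ and $\log M_y$, at an entropy cost of $O(\log t)$. Given $W^+$, the law $\nu$ of $y$ is at most $e/|K|$ on its support $K$. Put $g(T)=\nu(T)$. Jensen's inequality gives
$$\mathbb E_{\mu^t}\Big[\nu(L)\prod_ig(T_i)^\eta\Big]=\mathbb E_\nu\Big(\int_{T\ni y}g^\eta\,d\mu\Big)^t\ge\Big(\int g^{1+\eta}d\mu\Big)^t.$$
Hölder's inequality then gives $\mathbb E_{\mu^t}\nu(L)^{1+\eta}\ge(\int g^{1+\eta}d\mu)^t$. On the other hand,
$$q^t\,\mathbb E_{\mu^t}\nu(L)^{1+\eta}\le(e/|K|)^\eta\max_{y\in K}M_y .$$
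Together with (6), this yields
$$H(y|W)\le t\,\mathbb E\mathcal R+o(t),\qquad\mathcal R=-\frac1\eta\log\mathbb E_f\sum_\beta g(f,\beta)^{1+\eta}.$$

If $g$ puts average mass $\delta$ outside $\Gamma$, the argument of the logarithm is at least $b^{-\eta}(1-\delta)^{1+\eta}$. Since also $\mathcal R\le\log q$, part 1 follows.

For part 2, both inequalities in
$$\mathbb E\mathcal R\le H(f(y)|W^+,f)\le H(f(y)|W,f)$$
must be asymptotic equalities. The second gives $g\approx\Pr(y\in T|W)$. The first is Jensen's inequality for $g(f,f(y))$, so this variable is nearly constant given $W^+$. As $\sum_\beta g(f,\beta)=1$, the constant is near the reciprocal of an integer $b$, and $g$ is near $\mathbf 1_\Gamma/b$ for a $b$-box. ∎

**Lemma 5.** *Let $V$ be viable, and let $V$ determine a set $\mathcal E$ of tests that it passes. If $\Pr(T_1\in\mathcal E)\to0$, then $\mathbb E\mu(\mathcal E)\to0$.*

*Proof.* Otherwise we may condition on $\mu(\mathcal E)\ge a$ for a fixed $a>0$. Put each position into $F$ independently with probability $\gamma$. Replace the tests in those positions by samples from $\mu(\cdot|\mathcal E)$, obtaining $\mathbf T'$. Then
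$$I(F;\mathbf T')+D(\mathbf T'\|\mu)=D(\mathbf T'\|\mu|F)\le\gamma t\log(1/a)+o(t).$$
By (4), $H(V|\mathbf T')\le|V|D(\mathbf T'\|\mu)+o(t)$. Also $H(F|V,\mathbf T')=o(t)$, because $F$ differs from $\{i:T_i'\in\mathcal E\}$ in $o(t)$ positions on average. Hence $h_2(\gamma)\le|V|\gamma\log(1/a)$, which is false for small $\gamma$. ∎

### B. Proof of Lemma 1

Many copies of $B$ locate $x$ in a box. If $B$ could pass tests outside that box, a fixed number of copies would leave two different boxes possible. We show that the second box would then carry both very little and a definite amount of information about each group of copies.

**Step 1: nearly independent copies.** Pin $B$. Put $\mathcal F_j=(T_{j+1},\dots,T_t)$ and $d_j=D(T_j\|\mu\,|\,x,B,\mathcal F_j)$. By exchangeability $d_j$ is nonincreasing, and (5) gives
$$\sum_{i\le j}d_i\le H(x,B|\mathcal F_j)+O(\tau)=O(j+\tau).$$
So $d_j=O(1)$ for $j\ge\tau$, and we can choose $\tau\ll s\ll v\le t$ with $d_s-d_v\to0$.

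Let $B_1=B,B_2,\dots$ be conditionally independent and identically distributed given $\Theta=(x,\mathcal F_s)$. They all pass $\mathcal F_s$. We claim that, for fixed $r$ and $s\ll u\le v$,
$$H(B_1,\dots,B_r\,|\,x,\mathcal F_u)\ge rH(B\,|\,x,\mathcal F_u)-o(u).\tag8$$

Condition on $\mathcal F_u$, and let $w_B$ be the density of $T_u$ given $(x,B)$ with respect to $\mu_x$. For $s\le j\le u$,
$$D(T_j\|w_B\mu_x\,|\,x,B,\mathcal F_j)=d_j-d_u=o(1).\tag9$$
Also $D(T_s\|\mu_x|\Theta)=O(\tau/s)$ by (5). Hence $\mathbb E[w_B|\Theta]\to1$ in $L^1(\mu_x)$.

Put $\phi_B=\min(w_B,K)$ for a constant $K>1$, and $\Lambda=\mathbb E\log\phi_B(T_u)$. The variational inequality gives
$$D(T_u\|\mu_x\,|\,x,B_1,\dots,B_r)\ge r\Lambda-\log\mathbb E\int\mathbb E[\phi_B|\Theta]^r\,d\mu_x\ge r\Lambda-o(1).$$
Summing over $T_{s+1},\dots,T_u$ and using (5), we find that the left side of (8) is at least $ur\Lambda-o(u)$.

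For the right side, put $\gamma=\Pr(w_B(T_u)>K)=O(1/\log K)$. Among the first $u$ tests, erase $T_j$ whenever $j\le s$ or $w_B(T_j)>K$. Compare the result in each position $j>s$ with the law $(1-\gamma)\mu_x+\gamma\delta_{\rm erased}$. By (9), the whole record carries at most $u(\Lambda+h_2(\gamma))+o(u)$ information about $B$ given $x$. By (5), the entropy of $B$ given the record is $O(u(\gamma+h_2(\gamma)))+o(u)$. Letting $K\to\infty$ proves (8).

**Step 2: a stable window.** Pin $x$. For $V=(B_1,\dots,B_r)$, the quantities
$$\mathbb E\int g_{V,\mathcal F_j}^2\,d\mu\qquad\text{and}\qquad D(T_j\|\mu\,|\,V,\mathcal F_j)$$
are bounded and nonincreasing in $j\ge2s$. Choose $s\ll s'\ll u\le v$ so that, for every fixed $r$, both change by $o(1)$ between $s'$ and $u$.

Move $\mathcal F_u$ into the background and replace $\Omega$ by its list. Rename $(T_{s'+1},\dots,T_u)$ as $\mathbf T$ and $u-s'$ as $t$. The new value of $\mathbb E\log M$ is $O(\tau+s')$, so this is again a system. For fixed $r$ it has three properties.

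- **(a)** $(x,V)$ is viable, and $\sum_jH(B_j|x)-H(V|x)=o(t)$.
- **(b)** Given $V$, the tests are within relative entropy $o(t)$ of a product law.
- **(c)** On any event $G$ whose probability is bounded below, $g_V\approx\Pr(x\in T|V,G)\approx\Pr(x\in T|V,\mathbf T,G)$.

These follow respectively from (8), from the choice of window, and from that choice together with pinning.

**Step 3: the box.** The functions $g_{B_1,\dots,B_r}$ form a bounded martingale in $r$. Pass to a subsequence on which all their mean squares converge, and let $R\to\infty$ slowly enough that the estimates in (a)–(c) hold up to $r=2R$. From now on put $V=(B_1,\dots,B_R)$ and $V'=(B_{R+1},\dots,B_{2R})$. For sufficiently slow growth, $g_V\approx g_{V,V'}\approx g_{V'}$.

Draw $V''$ from the law of $V$ given $(x,V')$, and put $g^*=g_{V''}$. Then $g^*\approx g_V$. By (a), $I(V'';V'|x)=o(t)$. Thus, given $x$, the function $g^*$ carries only $o(t)$ information about the copies and the tests.

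Draw $y$ from the law of $x$ given $(V,\mathbf T)$, and let $W=(x,g^*)$. By (c), $\Pr(y\in T|W)\approx g^*$. Given $W$, the tests are within $o(t)$ of $\mu_x^t$. So (7) gives
$$H(y|W)\ge tH(f(x)|V,f)-o(t)=tH(f(y)|W,f)-o(t).$$
Here one bounds $-\log g$ below by $-\log(g+\kappa)$ before approximating, and then lets $\kappa\to0$. By Lemma 4 there are an integer $b$ and a $b$-box $\Gamma$, determined by $(x,g^*)$, such that
$$g_V\approx\mathbf 1_\Gamma/b.\tag{10}$$
In particular, $f(x)\in\Gamma(f)$ with probability $1-o(1)$. Write $\hat x=(x,\Gamma)$.

It now suffices to prove
$$\mathbb E\,\mu(B\subset T,\ T\notin\Gamma)\to0.\tag{11}$$
Indeed, apply (c) to any value of $b$ that has nonvanishing probability. Then (10) and (11) give $p_1=p_0/b$, so this value is unique. Moreover $g_B=\mathbb E[g_V|B]\le1/b+o(1)$, and this bound survives averaging over the added background. Finally $\mathbb E\int_{T\supset B}g_B\,d\mu\to p_1$, which forces $g_B\approx1/b$ on the tests that $B$ passes.

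**Step 4: a second box.** Suppose that (11) fails, and put
$$a=\int_{T\notin\Gamma}\Pr(B\subset T|\Theta)\,d\mu .$$
The copies in $V$ are independent of $\Gamma$ given $\Theta$. Hence, for some fixed $a_0>0$, there is an event $G_0$ determined by $(\Theta,\Gamma)$, of probability at least $a_0$, on which $a\ge a_0$ and $b$ is constant.

Fix a small $\delta$ and a large $m$, depending only on $q$ and $\eta$. Divide the first $mr$ copies into blocks $U_1,\dots,U_m$ of length $r$, and write $U$ for all of them. Let $G_j$ be the event
$$\mathbb E_f\sum_\beta\big|g_{U_j}-\mathbf 1_\Gamma/b\big|\le\delta .$$
For a large fixed $r$, martingale convergence gives $\Pr(G_0\cap G_1)\ge a_0/2$. By conditional independence, $G=G_0\cap\dots\cap G_m$ has probability at least $(a_0/2)^m$.

Because $B$ was pinned, the conditional variance of $\mu(U\subset T,\ T\notin\Gamma)$ given $(\Theta,\Gamma)$ tends to zero. By Jensen's inequality, its conditional mean is at least $a^{mr}$.

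Condition on $G$ from now on. Draw $\hat x'=(x',\Gamma')$ from the law of $\hat x$ given $U$, and put
$$W=(\hat x,\hat x'),\quad\mathcal E=\{f:\Gamma(f)\ne\Gamma'(f)\},\quad\varepsilon_W=\mu(f\in\mathcal E),\quad\varepsilon=\mathbb E\varepsilon_W .$$
If $\varepsilon\to0$, then $\Gamma$ agrees asymptotically with a box $\Gamma_U$ determined by $U$. By transfer, $T_1\in\Gamma_U$ with probability $1-o(1)$. Lemma 5 then gives $\mu(U\subset T,\ T\notin\Gamma_U)\to0$, contrary to the preceding paragraph. So $\varepsilon$ is bounded away from zero.

**Step 5: the second box says little about one block.** By (c) and (10), both $g_U$ and $g_{U_1}$ are at most $1/b+o(1)$. Hence (b), (7) and transfer give $H(x'|U)=H(x|U)\ge t\log b-o(t)$. Lemma 4 gives $H(x'|\hat x)\le t(\log b+C\varepsilon)+o(t)$.

The boxes carry only $o(t)$ additional information, so $I(\hat x';U|\hat x)\le C\varepsilon t+o(t)$. By (a) and symmetry among the blocks,
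$$I(\hat x';U_1|\hat x)\le C\varepsilon t/m+o(t).$$

Keep $(W,U_1)$, but draw $\mathbf T$ anew from its law given $(\hat x,U_1)$. Then draw $\hat y=(y,\Gamma_y)$ from the law of $\hat x$ given $(U_1,\mathbf T)$. Both $x$ and $y$ pass $\mathbf T$, and data processing gives
$$J:=D(\mathbf T\|\mu_x|W)\le C\varepsilon t/m+o(t).\tag{12}$$
Given $y$, the box $\Gamma_y$ carries $o(t)$ information about $(W,\mathbf T)$. Both $\Gamma$ and $\Gamma_y$ satisfy the condition defining $G_1$, so $\Pr_f(f(x)\notin\Gamma_y(f))\le q\delta+o(1)$.

Put $\pi=\Pr_f(f(y)=f(x)\,|\,f\in\mathcal E)$, with $\pi=1$ if $\varepsilon_W=0$. By (c), the law of $f(y)$ given $(W,U_1,f)$ is asymptotically $g_{U_1}(f,\cdot)$. In the coupling of Step 4, (c) and (10) show that $f(x)$ is asymptotically uniform on $\Gamma(f)$ given $(V,\hat x',f)$, and that $V$ asymptotically determines $\Gamma$. Therefore
$$b\,\mathbb E[\varepsilon_W\pi]=\mathbb E\Big[\mathbf 1_{\mathcal E}(f)\sum_{\beta\in\Gamma(f)}g_{U_1}(f,\beta)\Big]+o(1).$$
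By symmetry the same holds with $\Gamma'$. For $f\in\mathcal E$ the two sets share at most $b-1$ symbols, so the two sums total at most $2-1/b+o(1)$. Thus
$$\mathbb E[\varepsilon_W(1-b\pi)]\ge\varepsilon/(2q)-o(1).\tag{13}$$

**Step 6: the contradiction.** Fix $\theta=m^{-1/2}$. Put each position $i$ with $f_i\in\mathcal E$ into $F$ independently with probability $\theta$, and let $\mathcal H=(F,\mathbf T_{F^c})$. We estimate $H(y|x,\mathcal H)$ in two ways.

Take as reference the same experiment with $\mathbf T\sim\mu_x^t$. The actual experiment is at relative entropy $J$ from it. Under the reference, the tests are independent given $(W,F)$. Those in $F$ have law $\mu_x(\cdot\,|\,f\in\mathcal E)$, and the others have density
$$\sigma=\frac{1-\theta\mathbf 1_{\mathcal E}}{1-\theta\varepsilon_W}$$
with respect to $\mu_x$. The point $y$ passes all tests in $F$, an event of reference probability $\pi^{|F|}$. Hence
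$$H(y|x,\mathcal H)\ge I(y;\mathbf T_F|W,\mathcal H)\ge\mathbb E\big[|F|\log(1/\pi)\big]-J.\tag{14}$$

For the upper estimate, the reference mean of $\prod_{i\notin F}\sigma(T_i)$ is at most $(1+\theta^2\varepsilon_W)^t$. The variational inequality gives
$$D_0:=D(\mathbf T_{F^c}\|\mu_x\,|\,x,F)\le J+\mathbb E\sum_{i\notin F}\log\sigma(T_i)\le2J+\theta^2\varepsilon t .$$
Exchangeability gives $I(x;F)\le\log(t+1)$. Subtracting (4) for $x$ from (4) for $y$, we obtain $H(y|\mathcal H)-H(x|\mathcal H)\le D_0+o(t)$. Consequently
$$H(y|x,\mathcal H)\le H(x|y,\mathcal H)+D_0+o(t)\le H(x|\hat y,\mathcal H)+D_0+o(t).$$

Refill the positions in $F$ with independent tests from $\mu_x$, obtaining $\mathbf T'$ with list $L'$. Given $\Gamma_y$ and the new maps, each new symbol can be encoded at expected cost $\log b+\delta'+o(1)$, where
$$\delta'=q\delta\log(q/\delta)-\log(1-\delta).$$
Choose $\delta$ so that $\delta'\le1/(4q)$. By the variational inequality and (6),
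$$H(x|\mathbf T')\le\mathbb E\log|L'|\le\frac{D_0+\mathbb E\log M_x}\eta=\frac{D_0}\eta+o(t).$$
Therefore
$$H(y|x,\mathcal H)\le\mathbb E|F|\,(\log b+\delta')+C(J+\theta^2\varepsilon t)+o(t).\tag{15}$$

Put $\psi=1-b\pi-\delta'$, so that $|\psi|\le q$. Since $-\log(b\pi)\ge1-b\pi$, estimates (14) and (15) give
$$\mathbb E[|F|\psi]\le C(J+\theta^2\varepsilon t)+o(t).$$
Let $n_{\mathcal E}$ count the positions with $f_i\in\mathcal E$. Then $\mathbb E[|F|\psi]=\theta\,\mathbb E[n_{\mathcal E}\psi]$. Under the reference $n_{\mathcal E}$ is binomial, so the variational inequality gives
$$\theta\,\mathbb E|n_{\mathcal E}-\varepsilon_Wt|\le J+\theta^2\varepsilon t+\log2 .$$
Combining these bounds with (12) and (13) yields
$$\frac{\theta\varepsilon}{4q}\le C\varepsilon\Big(\frac1m+\theta^2\Big)+o(1).$$
Since $\theta=m^{-1/2}$ and $\varepsilon$ is bounded away from zero, this fails for large $m$. Hence (11) holds. ∎
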